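# Decorrelating More Than a 2/n Share of a Coarse Correlated Equilibrium Is PPAD-Hard in n-Player Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarse correlated equilibrium (CCE) can be approximated efficiently, and a CCE in which the players act independently is a Nash equilibrium. Sychrovský et al. (2025) therefore train regret minimizers to remove correlation from their CCE. We ask how much any efficient algorithm can remove in the worst case. Our measure is the *overlap*: one minus the total variation distance between the CCE and a product distribution over pure strategy profiles, chosen by the algorithm.

For every fixed $n\ge3$ and $\varepsilon>0$, it is PPAD-hard to find an $\varepsilon$-CCE of an $n$-player extensive-form game whose overlap exceeds $2/n+\varepsilon$ by a constant. Conversely, in every $n$-player game with perfect recall, an $\varepsilon$-CCE with overlap $1/(n+1)$ can be found in time polynomial in the size of the game and $1/\varepsilon$. In games with observed actions we reach $2/(n+1)$. The lower bound holds in that class under the Exponential Time Hypothesis (ETH) for PPAD, so under this hypothesis the best achievable overlap there is $(2+o(1))/n$ as $\varepsilon\to0$.

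## 1 Introduction

Nash equilibria and coarse correlated equilibria satisfy the same incentive constraints. They differ only in that the players of a Nash equilibrium randomize independently. This requirement turns a problem solved by regret minimization into a PPAD-hard one. It is thus natural to keep the constraints and pursue independence as far as computation allows.

Sychrovský et al. (2025) take this route. They meta-learn a regret minimizer whose output is a CCE with small total correlation. Their analysis uses Pinsker's inequality to place the CCE near the product of its marginals in total variation, and concludes that the marginals are near a Nash equilibrium.

Hardness of approximate Nash equilibria implies that this distance cannot always be made smaller than some small constant. It does not say whether an efficient algorithm can make half of a CCE independent, or any fixed share at all. We show that a fixed share is always possible, however large the game and however accurate the CCE. Unless PPAD is tractable, the best possible share in extensive-form games is inversely proportional to the number of players.

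### 1.1 Related Work

A CCE is *sparse* if it mixes few product distributions. Finding one is hard in Markov games (Foster et al., 2023), in extensive-form games (Anagnostides et al., 2024; Peng and Rubinstein, 2024), and in three-player normal-form games (Chen et al., 2026). Sparsity restricts the whole distribution, whereas we ask for one heavy independent part and leave the rest arbitrary. For two players, Chen et al. compute $O(1/\varepsilon)$-sparse $\varepsilon$-CCEs. This gives overlap $\Omega(\varepsilon)$, which vanishes as the accuracy improves.

The closest lower bound is by Deng et al. (2026). They filter a large population of players so that the average payoff is small while every player has a deviation worth nearly one. This comparison goes back to Feder et al. (2007). Under ETH for PPAD, their construction implies that the achievable overlap tends to zero as $n$ grows, even in normal form. Their analysis incurs a sampling error of order at least $n^{-1/2}$. We eliminate players one at a time in public, which gives PPAD-hardness and the bound $2/n$ for every $n\ge3$. Our basic match is the gadget of Peng and Rubinstein (2024), built on the kibitzer of Borgs et al. (2010).

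The closest algorithms find either an approximate Nash equilibrium or a strict CCE in two-player games (Anagnostides et al., 2022, 2025). There the strictness is a higher power of the Nash accuracy. A fixed overlap needs a linear relation, and needs it for each player separately. Like Papadimitriou and Roughgarden (2008), we read product distributions from dual solutions. Our second algorithm takes its descent argument from Tsaknakis and Spirakis (2008), and modifies the potential in the spirit of non-oblivious local search (Filmus and Ward, 2014).

### 1.2 Main Contribution

We prove the following bounds on the overlap of an efficiently computed $\varepsilon$-CCE.

| Games | Achievable for every $n\ge 2$ and $\varepsilon>0$ | Not achievable for fixed $n\ge3$ and $\varepsilon>0$ | Hardness assumption |
|---|---|---|---|
| Perfect recall | $1/(n+1)$ | any constant above $2/n+\varepsilon$ | PPAD $\not\subseteq$ FP |
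| Observed actions | $2/(n+1)$ | any constant above $2/n+\varepsilon$ | ETH for PPAD |

The lower bounds cover the product of the CCE's own marginals. They apply to any meta-learned algorithm whose training and execution together take polynomial time. The algorithms choose their own product distribution, which need not be the product of the marginals.

The same construction shows that, with three players, efficient algorithms need total correlation $\Omega(\log N/\log\log N)$ in games of size $N$, unless PPAD has subexponential algorithms. Ordinary regret minimization already achieves $O(\log N)$.

## 2 Preliminaries

We first fix the model of games, and then discuss how to measure correlation.

### 2.1 Games

We consider finite extensive-form games with perfect recall, $n\ge2$ players, and utilities $u_i\in[0,1]$. The tree is given explicitly, and $N$ is its encoding length. A game has **observed actions** if at each stage either chance moves or the players move simultaneously, and the move is then announced to everyone. Normal-form games are a special case.

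A **joint strategy** $\delta$ is a distribution over pure strategy profiles. A **strategy profile** $\sigma$ is a tuple of mixed strategies, which we identify with their product. The marginals of $\delta$ form the profile $\mu(\delta)$.

Algorithms describe a profile by equivalent behavior strategies, and a joint strategy as an explicit mixture of behavior profiles. From such a mixture one can compute, in polynomial time, the behavior profile equivalent to $\mu(\delta)$. It is the usual average strategy.

We call $\delta$ an **$\varepsilon$-CCE** if
$$u_i(\rho_i,\delta_{-i})\le u_i(\delta)+\varepsilon$$
for every player $i$ and strategy $\rho_i$. The **NashGap** of $\sigma$ is the least $\varepsilon$ for which $\sigma$ is an $\varepsilon$-CCE.

**ETH for PPAD** states that End-of-Line instances of size $s$ require time $2^{\tilde\Omega(s)}$. Logarithms are natural.

### 2.2 Measuring Correlation

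**Definition 1.** The **overlap** of a joint strategy $\delta$ and a profile $\sigma$ is
$$\mathrm{ov}(\delta,\sigma)=\sum_a\min\{\delta(a),\sigma(a)\}=1-\mathrm{TV}(\delta,\sigma),$$
where $a$ ranges over pure strategy profiles.

If $\delta=p\sigma+(1-p)P$ for some joint strategy $P$, the overlap is at least $p$. Since utilities lie in $[0,1]$,
$$|u_i(\rho_i,\sigma_{-i})-u_i(\rho_i,\delta_{-i})|\le \mathrm{TV}(\delta,\sigma),\tag{1}$$
and the same bound holds for $|u_i(\sigma)-u_i(\delta)|$. Hence every $\varepsilon$-CCE satisfies
$$\mathrm{NashGap}(\sigma)\le\varepsilon+2\,\mathrm{TV}(\delta,\sigma).\tag{2}$$
The **total correlation** of $\delta$ is $\mathbb I(\delta)=D_{\rm KL}(\delta\,\|\,\mu(\delta))$. Taking $\sigma=\mu(\delta)$ in (2) and applying Pinsker's inequality gives the normal-form guarantee of Sychrovský et al.

In extensive form, they replace $\mathbb I$ by the divergence between the induced distributions over terminal states. Their Theorem 1 asserts the same guarantee for this loss. That statement fails for three players, because terminal states do not record correlation off the path of play. The effect is familiar from self-confirming equilibrium (Fudenberg and Levine, 1993).

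**Example.** Player 1 stops or continues. If she continues, players 2 and 3 simultaneously choose elements of $\mathbb Z_m$. Player 1 receives 1 if she continues and the two choices differ. All other utilities are zero.

In iteration $t$, let player 1 stop and let both opponents choose $t\bmod m$. All regrets are zero, including the counterfactual ones. The terminal loss is also zero, since play always stops. Yet after any multiple of $m$ iterations, the average strategy has NashGap $1-1/m$.

We therefore measure correlation on pure strategy profiles throughout.

## 3 A Limit on Decorrelation

We build a game with exactly two winners, in which any player can almost surely win against independent opponents unless their strategies solve a hard problem.

### 3.1 The Match

Let $B$ be a two-player Bayesian game with payoffs $b_j(\theta,a)\in[0,1]$, in which every type has positive probability. A pair $y=(y_1,y_2)$ of maps from types to mixed actions is a **$\gamma$-equilibrium** if no type can gain more than $\gamma$, conditional on that type. We use two known results, which hold for some constant $\gamma>0$.

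- **(H1)** Finding a $\gamma$-equilibrium is PPAD-hard (Rubinstein, 2018; stated in this form by Peng and Rubinstein, 2024, Theorem 2.8).
- **(H2)** Under ETH for PPAD, there is no polynomial-time algorithm even when each player has one type, that is, for bimatrix games (Rubinstein, 2016, Theorem 1.2).

A **match** has two seats, numbered 1 and 2, and a kibitzer.

1. The kibitzer secretly picks a seat $j$, a type $\theta_j$, and an action $a_j'$.
2. Chance draws $\theta_{3-j}$ from the prior conditioned on $\theta_j$.
3. Each seat learns only its own type. The seats simultaneously choose actions $a_1,a_2$.
4. Seat $j$ pays the kibitzer $b_j(\theta,(a_j',a_{3-j}))-b_j(\theta,a)$ points.
5. All moves are announced to all players.

### 3.2 The Tournament

The game $\Gamma(B,n,R)$ has $n-2$ rounds. In each round the remaining players are arranged in a cycle. Each of them in turn is the kibitzer for $R$ matches, with the next two players in seats 1 and 2. The player with the fewest points in that round is then eliminated, with ties broken by index. The last two players receive utility 1, and the others receive 0.

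There are at most $n^2R$ matches, so
$$\log N=O(n^2R\log|B|).\tag{3}$$
If $B$ is a bimatrix game, each match is one simultaneous move, and $\Gamma$ has observed actions.

**Theorem 1.** *Fix $n\ge3$, $\varepsilon>0$, and $p\in(2/n+\varepsilon,1]$. Consider the problem of finding, in a given $n$-player constant-sum game, an $\varepsilon$-CCE $\delta$ and a profile $\sigma$ with $\mathrm{ov}(\delta,\sigma)\ge p$.*

1. *The problem is PPAD-hard.*
2. *Under ETH for PPAD, it has no polynomial-time algorithm even for games with observed actions.*

*Both statements also hold for finding an $\varepsilon$-CCE with $\mathrm{ov}(\delta,\mu(\delta))\ge p$.*

For $n\ge5$ and $\varepsilon\le1/20$, it is thus PPAD-hard even to find an $\varepsilon$-CCE for which (2) is smaller than its trivial value of one.

**Corollary 2.** *Suppose that, for some $\alpha>0$, some problem in PPAD cannot be solved in time $2^{O(s^\alpha)}$ on inputs of size $s$. Then there is $c_0>0$ such that no polynomial-time algorithm finds, in every three-player game, a $\frac16$-CCE with*
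$$\mathbb I(\delta)\le c_0\frac{\log N}{\log\log N}.$$

This is tight up to the factor $\log\log N$. A uniform mixture of $T$ profiles satisfies $\delta\le T^{n-1}\mu(\delta)$ pointwise, so $\mathbb I(\delta)\le(n-1)\log T$. Regret minimization needs only $T=\mathrm{poly}(N)$.

Both results are proved in Appendix A. For small $\varepsilon$, the chain-rule argument of Chen et al. (2026) offers another route to bounds like Corollary 2. It does not give Theorem 1, since a large overlap does not bound the divergence.

## 4 Approaching the Limit

We look for a CCE of the form $p\sigma+(1-p)P$. The players have regret under $\sigma$, and the correlated part $P$ must compensate each of them with negative regret.

### 4.1 Weighted Profiles

We write strategies in sequence form (von Stengel, 1996), and let $d$ be the total number of sequences. A **weighted profile** is a vector $c=(\lambda_i\rho_i)_{i\le n}$, where $\lambda_i\ge0$ and $\rho_i$ is a strategy. Weighted profiles form a polyhedral cone $\mathcal C\subset\mathbb R^d$. The weight $\lambda_i$ is the coordinate of player $i$'s empty sequence, and we put $|c|=\sum_i\lambda_i$.

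The **slack** of $\delta$ against $c$ is
$$S(c,\delta)=\sum_i\lambda_i\big[u_i(\delta)-u_i(\rho_i,\delta_{-i})\big].$$
It is affine in $\delta$. It is linear in $c$, with coefficients in $[-1,1]$, and $|S(c,\delta)|\le|c|$. A joint strategy is an $\varepsilon$-CCE exactly when $S(c,\delta)\ge-\varepsilon|c|$ for all $c\in\mathcal C$.

Both algorithms maintain a weighted profile $z=(w_i\sigma_i)_i$ with positive weights, and treat $\sigma$ itself as a deviation. If a profile $\pi$ agrees with $\sigma$ outside a set $J$ of players, then
$$S(z,\pi)=\sum_{i\in J}w_i\big[u_i(\pi)-u_i(\sigma_i,\pi_{-i})\big].\tag{4}$$
So if no profile has much slack against $z$, nobody gains much by leaving $\sigma$. The first algorithm uses (4) for single players, and the second uses it for pairs.

### 4.2 Games with Perfect Recall

**Theorem 3.** *Given an $n$-player game with perfect recall and $\varepsilon\in(0,1]$, one can compute in time $\mathrm{poly}(N,1/\varepsilon)$ a profile $\sigma$ and a joint strategy $P$ such that*
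$$\frac1{n+1}\,\sigma+\frac n{n+1}\,P$$
*is an $\varepsilon$-CCE.*

Informally, $P$ maximizes the product of the players' negative regrets over the profiles found so far, and $\sigma$ is the dual solution. The proof is in Appendix B.

### 4.3 Games with Observed Actions

A **slack oracle** takes $c\in\mathcal C$ and returns a pure profile $\pi$ maximizing $S(c,\pi)$. This is a version of the deviation-adjusted welfare problem of Jiang and Leyton-Brown (2011).

**Theorem 4.** *Given an $n$-player game with perfect recall, a slack oracle, and $\varepsilon\in(0,1]$, one can compute in time $\mathrm{poly}(N,1/\varepsilon)$ a profile $\sigma$ and a joint strategy $P$ such that*
$$\frac2{n+1}\,\sigma+\frac{n-1}{n+1}\,P$$
*is an $\varepsilon$-CCE. Games with observed actions have a polynomial-time slack oracle.*

The proof is in Appendix C. For example, in any bimatrix game one can efficiently find an $\varepsilon$-CCE of which two thirds is a single product distribution.

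If $\delta\ge p\sigma$, then $\mu(\delta)\ge p^n\sigma$. Both theorems therefore give overlap at least $p^n$ with the CCE's own marginals. For fixed $n$, that total variation distance stays bounded away from one, although Corollary 2 forces the corresponding divergence to grow.

## 5 Conclusion

Unless PPAD is tractable, efficient algorithms can make a $\Theta(1/n)$ share of an accurate CCE independent in extensive-form games, and no more. For games with observed actions, under ETH for PPAD, the share lies between $2/(n+1)$ and $2/n$. Any stronger guarantee for a meta-learned regret minimizer must rely on the structure of its training distribution.

**Future Work.** We leave three gaps.

- The exact threshold is open, and with private information our bounds differ by a factor of about two.
- Our lower bound uses sequential play, so the right rate in normal form is open.
- For overlap with the CCE's own marginals, the general bounds $(n+1)^{-n}$ and $2/n$ are far apart.

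## A Proofs of Theorem 1 and Corollary 2

We first show that each player can survive the tournament against independent opponents. We then compare this with what a CCE can pay.

Let $\sigma$ be a profile of $\Gamma(B,n,R)$. By Kuhn's theorem, we may evaluate utilities using an equivalent behavior profile. At each history $h$ where a match begins, the behavior strategies of the two seated players define a pair $y^h$ for $B$. Say that $\sigma$ **solves** $B$ if some $y^h$ is a $\gamma$-equilibrium. Such a pair can be found in time polynomial in $N$ and the description of $\sigma$, by checking every $h$.

**Lemma 5.** *If $\sigma$ does not solve $B$, every player $i$ has a strategy $\rho_i$ with*
$$u_i(\rho_i,\sigma_{-i})\ge1-\beta,\qquad\beta=ne^{-\gamma^2R/6}.$$

*Proof.* Consider a match beginning at $h$. All players know $h$.

If $i$ is the kibitzer, $\rho_i$ picks a seat, type and action that gain more than $\gamma$ against $y^h$. Her expected score in the match then exceeds $\gamma$.

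If $i$ is in seat $j$, then for each type $\rho_i$ plays a best response to $y^h_{3-j}$. Condition on the kibitzer's choice. If it names the other seat, $i$ scores zero. If it is $(j,\theta_j,a_j')$, the other seat's type follows the prior given $\theta_j$, and its action follows $y^h_{3-j}$. So $a_j'$ does no better than $i$'s action in expectation, and her expected score is nonnegative.

Now condition on any history that begins a round with $i$ still present. She plays $3R$ matches in this round, each with a score in $[-1,1]$. Given the past, every score has nonnegative mean, and the $R$ scores as kibitzer have mean at least $\gamma$. By the Azuma–Hoeffding inequality, her total is nonpositive with probability at most
$$\exp\Big(-\frac{2(\gamma R)^2}{4\cdot3R}\Big)=e^{-\gamma^2R/6}.$$
The totals in a round sum to zero, so a player with a positive total is not eliminated. A union bound over the rounds completes the proof. ∎

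**Lemma 6.** *Let $\delta$ be an $\varepsilon$-CCE of $\Gamma(B,n,R)$ with $\varepsilon<1-2/n$. If $\sigma$ does not solve $B$, then*
$$\mathrm{ov}(\delta,\sigma)\le\frac2n+\varepsilon+\beta,\qquad D_{\rm KL}(\delta\,\|\,\sigma)\ge\Big(1-\frac2n-\varepsilon\Big)\log\frac1\beta-\log2 .$$

*Proof.* The utilities sum to 2, so some player $i$ has $u_i(\delta)\le2/n$. For the strategy $\rho_i$ of Lemma 5,
$$u_i(\rho_i,\delta_{-i})\le\frac2n+\varepsilon,\qquad u_i(\rho_i,\sigma_{-i})\ge1-\beta.$$
The first claim follows from (1).

For the second, draw a pure profile, replace $i$'s strategy by $\rho_i$, play the game, and record whether $i$ is eliminated. This happens with probability $q\ge1-2/n-\varepsilon$ under $\delta$, and with probability $q'\le\beta$ under $\sigma$. By data processing,
$$D_{\rm KL}(\delta\,\|\,\sigma)\ge q\log\frac q{q'}+(1-q)\log\frac{1-q}{1-q'}\ge q\log\frac1{q'}-\log2.\qquad∎$$

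*Proof of Theorem 1.* Choose a constant $R$ with $\beta<p-2/n-\varepsilon$. By (3), $\Gamma(B,n,R)$ has polynomial size. By Lemma 6, if $\delta$ is an $\varepsilon$-CCE and $\mathrm{ov}(\delta,\sigma)\ge p$, then $\sigma$ solves $B$. The two statements follow from (H1) and (H2). For the last sentence of the theorem, take $\sigma=\mu(\delta)$, whose behavior form is computable from $\delta$. ∎

*Proof of Corollary 2.* By the assumption and (H1), there is $\xi>0$ such that $\gamma$-equilibria cannot be found in time $2^{O(|B|^\xi\log|B|)}$. Take $n=3$ and $R=\lceil|B|^\xi\rceil$. By (3), $\log N\le CR\log|B|$ for a constant $C\ge1$. Hence $\log N/\log\log N\le CR/\xi$ for large $|B|$.

Set $c_0=\gamma^2\xi/(72C)$. An algorithm as in the statement returns $\delta$ with $\mathbb I(\delta)\le\gamma^2R/72$. If $\mu(\delta)$ did not solve $B$, Lemma 6 would give $\mathbb I(\delta)\ge\gamma^2R/36-1$, a contradiction for large $|B|$. We would thus solve $B$ in time $\mathrm{poly}(N)=2^{O(|B|^\xi\log|B|)}$. ∎

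## B Proof of Theorem 3

Put $\eta=\varepsilon/4$ and $\kappa=\eta^2/(2nd)$. For a finite list $L$ of profiles, define
$$U_L(z)=\max_{\pi\in L}S(z,\pi),\qquad F_L(z)=U_L(z)-\sum_i\log w_i+\frac\kappa2\|z\|_2^2 .$$
Start with one arbitrary profile in $L$, and repeat the following steps.

1. Let $z=(w_i\sigma_i)_i$ minimize $F_L$ over $\mathcal C$.
2. Let $\pi^i$ be $\sigma$ with player $i$'s strategy replaced by a best response. If $S(z,\pi^i)>U_L(z)+\eta$ for some $i$, add $\pi^i$ to $L$ and return to step 1.
3. Otherwise, use linear programming to find the mixture $P$ of $L$ that minimizes the largest deviation gain in $(\sigma+nP)/(n+1)$. Output $\sigma$ and $P$.

**Lemma 7.** *The output defines an $\varepsilon/2$-CCE.*

*Proof.* By first-order optimality on the cone $\mathcal C$, there is a mixture $P$ of $L$ with $S(z,P)=U_L(z)$ such that
$$S(c,P)-\sum_i\frac{\lambda_i}{w_i}+\kappa\langle z,c\rangle\ge0\qquad\text{for all }c\in\mathcal C,\tag{5}$$
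with equality at $c=z$. It suffices to check this $P$. The equality gives $U_L(z)=n-\kappa\|z\|_2^2$.

Let $g_i\ge0$ be player $i$'s gain from best responding to $\sigma$. By (4), $S(z,\pi^i)=w_ig_i$. The stopping rule therefore gives
$$0\le w_ig_i\le n-\kappa\|z\|_2^2+\eta.\tag{6}$$
In particular, $\kappa\|z\|_2^2\le2n$.

Apply (5) to the vector $c$ that puts weight one on a strategy $\rho_i$ and weight zero on the other players. Here $\kappa\langle z,c\rangle\le\sqrt{2n\kappa d}=\eta$, so
$$u_i(P)-u_i(\rho_i,P_{-i})\ge\frac1{w_i}-\eta .$$
The left side is at most one, so $1/w_i\le2$. By (6), $g_i\le n/w_i+2\eta$. The gain from deviating to $\rho_i$ in $(\sigma+nP)/(n+1)$ is thus at most
$$\frac{g_i-n/w_i+n\eta}{n+1}\le\frac{(n+2)\eta}{n+1}\le\frac\varepsilon2.\qquad∎$$

**Lemma 8.** *The algorithm stops after $\mathrm{poly}(n,d,1/\varepsilon)$ iterations.*

*Proof.* Suppose step 2 adds $\pi^i$, giving the list $L'$. Then $F_{L'}\ge F_L$. Take any $z'\in\mathcal C$.

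If $\|z'-z\|_2\ge\eta/(4\sqrt d)$, strong convexity gives $F_{L'}(z')\ge F_L(z)+\kappa\eta^2/(32d)$. Otherwise, since $S(\cdot,\pi^i)$ and $U_L$ are $\sqrt d$-Lipschitz, $S(z',\pi^i)\ge U_L(z')+\eta/2$. This gives $F_{L'}(z')\ge F_L(z)+\eta/2$. So each iteration raises $\min F_L$ by at least $\kappa\eta^2/(32d)$.

Taking all weights equal to one shows that $\min F_L\le n+1$. Also,
$$F_L(z)\ge\sum_i\Big(\frac\kappa2w_i^2-2w_i\Big)\ge-\frac{2n}\kappa .\tag{7}$$
The number of iterations is therefore polynomial. ∎

It remains to bound the precision. By (7), the minimizer's weights are polynomially bounded, and by (5) so are their reciprocals. The ellipsoid method thus approximates the minimizer to within $2^{-b}$ in time polynomial in $b$, $N$ and $1/\varepsilon$.

In steps 2 and 3, we use weights and behavior probabilities rounded to a fixed polynomial number $b$ of bits. This changes the quantities in Lemmas 7 and 8 by at most $2^{-b}\,\mathrm{poly}(N,1/\varepsilon)$. For large enough $b$, each iteration keeps half of its progress and the output is an $\varepsilon$-CCE. This proves Theorem 3. ∎

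## C Proof of Theorem 4

We define a potential on weighted profiles and show that it can be decreased until the required CCE exists. We then implement the oracle.

### C.1 The Potential

Put $K=(n-1)/2$ and $\eta=\varepsilon/10$, and let
$$U(c)=\eta|c|+\max_\pi S(c,\pi).$$
The function $U$ is convex and positively homogeneous, and hence subadditive. Taking $\pi=\rho$ shows that the maximum is nonnegative, so $\eta|c|\le U(c)\le2|c|$.

For $z=(w_i\sigma_i)_i$ with positive weights, let $\mathcal C_z=\{c\in\mathcal C:\sum_i\lambda_i/w_i=1\}$. Define
$$G(z)=\max\Big\{0,\ \max_{c\in\mathcal C_z}\big[-S(c,\sigma)-KU(c)\big]\Big\},$$
$$\Phi(z)=G(z)+KU(z),\qquad\Psi(z)=\frac{\Phi(z)}{(\prod_iw_i)^{1/n}} .$$
Here $G$ measures the regret under $\sigma$ that $K$ units of correlated play cannot compensate.

The function $\Phi$ is positively homogeneous, so $\Psi$ is invariant under scaling. By the inequality of arithmetic and geometric means, $\Psi\ge Kn\eta$. When all weights equal one, $\Psi\le1+2Kn\le3Kn$.

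Call $z$ **normalized** if $\Phi(z)=Kn$. Then $U(z)\le n$ and $w_i\le n/\eta$. Consequently $|c|\le n/\eta$ for all $c\in\mathcal C_z$.

**Lemma 9.** *Let $z$ be normalized with $G(z)\ge\eta$, and let $t=\eta^2/(20n^2)$. There is $x\in\mathcal C_z$ such that*
$$\log\Psi(z+tx)\le\log\Psi(z)-\frac{\eta^3}{40n^4}.$$

*Proof.* Put $G=G(z)$. Write elements of $\mathcal C_z$ as $c=(r_iw_i\rho_i)_i$ and $x=(s_iw_i\tau_i)_i$, where $r$ and $s$ are probability vectors.

*Choosing the direction.* Define
$$D(c,x)=-\sum_js_j\,S\big(c,(\tau_j,\sigma_{-j})\big),$$
$$\Lambda(c,x)=D(c,x)-KU(c)+KU(x)-G\,(1-\langle r,s\rangle).$$
Both $D$ and $\langle r,s\rangle$ are bilinear in $(c,x)$. So $\Lambda$ is concave in $c$ and convex in $x$.

Let $\pi^{ij}$ be $\sigma$ with players $i$ and $j$ switched to $\rho_i$ and $\rho_j$. When we expand $D(c,c)$, the terms with $i=j$ vanish. By (4),
$$D(c,c)=\sum_{i\ne j}r_ir_jw_i\big[u_i(\pi^{ij})-u_i(\sigma_i,\pi^{ij}_{-i})\big]=\sum_{i<j}r_ir_j\,S(z,\pi^{ij}).$$
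Since $S(z,\pi^{ij})\le U(z)\le n$, we get $D(c,c)\le\frac n2(1-\|r\|_2^2)$. Using $G\ge\eta$ and $\|r\|_2^2\ge1/n$,
$$\Lambda(c,c)\le\Big(\frac n2-\eta\Big)\Big(1-\frac1n\Big)\le K-\frac\eta2 .$$
By the minimax theorem, $\min_x\max_c\Lambda(c,x)\le\max_c\Lambda(c,c)$. We can therefore fix $x\in\mathcal C_z$ such that, with $\Delta=K-\eta/2-KU(x)$,
$$D(c,x)-KU(c)\le\Delta+G\,(1-\langle r,s\rangle)\qquad\text{for all }c\in\mathcal C_z.\tag{8}$$
Since $0\le U(x)\le2n/\eta$, we have $|\Delta|\le n^2/\eta$.

*Taking the step.* The point $z'=z+tx$ has weights and strategies
$$w_i'=w_i(1+ts_i),\qquad\sigma_i'=\frac{\sigma_i+ts_i\tau_i}{1+ts_i}.$$
Equivalently, each player independently switches from $\sigma_i$ to $\tau_i$ with probability $ts_i/(1+ts_i)$. Nobody switches with probability $\prod_i(1+ts_i)^{-1}\ge1-t$. Player $j$ alone switches with probability at least $ts_j(1-t)$. This lottery is thus within total variation $t^2$ of
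$$(1-t)\sigma+t\sum_js_j(\tau_j,\sigma_{-j}).$$
For $c\in\mathcal C_z$, the definition of $G$ and (8) now give
$$\begin{aligned}-S(c,\sigma')-KU(c)&\le(1-t)G+t\big[D(c,x)-KU(c)\big]+\frac{2nt^2}\eta\\&\le G\,(1-t\langle r,s\rangle)+t\Delta+\frac{2nt^2}\eta .\end{aligned}$$

The elements of $\mathcal C_{z'}$ are the vectors $c/\nu$, where $c\in\mathcal C_z$ and $\nu=\sum_ir_i/(1+ts_i)$. We have $1-t\langle r,s\rangle\le\nu\le1$, so $1\le1/\nu\le1+2t\le2$. Dividing the last display by $\nu$ bounds it by
$$G+t\Delta+\frac{(2n^2+4n)t^2}{\eta}\le G+t\Delta+\frac{t\eta}5 .$$
The right side is positive, because $t|\Delta|\le\eta/20$. Hence it bounds $G(z')$. Since $U(z')\le U(z)+tU(x)$,
$$\Phi(z')\le Kn+t\Big(K-\frac{3\eta}{10}\Big).$$
Finally, $\prod_i(w_i'/w_i)\ge1+t$. Using $Kt/2\le\eta/20$,
$$\log\frac{\Psi(z')}{\Psi(z)}\le\frac tn-\frac{3t\eta}{10Kn}-\frac{t-t^2/2}n\le-\frac{t\eta}{4Kn}\le-\frac{\eta^3}{40n^4}.\qquad∎$$

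**Lemma 10.** *Let $z$ be normalized with $G(z)<\eta$.*

1. *If $w_j<1/10$ for some $j$, doubling $w_j$ decreases $\log\Psi$ by at least $1/(4n)$.*
2. *Otherwise, there is a joint strategy $P$ such that $(\sigma+KP)/(K+1)$ is an $\varepsilon$-CCE.*

*Proof.* Doubling $w_j$ leaves $\sigma$ unchanged and at most doubles $G$. It raises $U(z)$ by at most $2w_j<1/5$. Since $K\ge1/2$ and $\eta\le1/10$, the change in $\log\Psi$ is at most
$$\frac{\eta+K/5}{Kn}-\frac{\log2}n\le\frac{2/5-\log2}n\le-\frac1{4n}.$$

In the second case, $\sum_i\lambda_i/w_i\le10|c|$ for all $c\in\mathcal C$. So $G(z)<\eta$ implies that every $c$ with $|c|=1$ satisfies
$$S(c,\sigma)+K\max_\pi S(c,\pi)\ge-(K+10)\eta .$$
By the minimax theorem, a single joint strategy $P$ satisfies $S(c,\sigma)+KS(c,P)\ge-(K+10)\eta$ for all such $c$. Every deviation from $(\sigma+KP)/(K+1)$ then gains at most $(K+10)\eta/(K+1)\le7\eta\le\varepsilon$. ∎

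### C.2 The Algorithm

Start from any profile with unit weights. Normalize, apply Lemma 9 or the first case of Lemma 10, and repeat. The value of $\log\Psi$ can fall by at most $\log(3/\eta)$. We therefore reach the second case of Lemma 10 within $O(n^4\eta^{-3}\log(1/\eta))$ steps. There the profile $\sigma$ has weight $1/(K+1)=2/(n+1)$, as required.

The slack oracle separates over the epigraph of $U$. Computing $G(z)$ is then a linear program with a separation oracle. So is computing $\max_c\Lambda(c,x)$, and its solution supplies a subgradient for the minimization over $x$. Finding $P$ is the dual of another such program. The ellipsoid method solves all of them in polynomial time, and returns $P$ with polynomial support (Grötschel et al., 1988).

Throughout the run, $\Psi\le3Kn$. Normalized weights therefore satisfy $\prod_iw_i\ge3^{-n}$, and so lie in $[3^{-n}(\eta/n)^{n-1},\,n/\eta]$. In this range, the Lipschitz constant of $\log\Psi$ has polynomial bit length. We may thus round $z$ to a fixed polynomial number of bits after each step, losing at most half of that step's progress.

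### C.3 The Oracle

**Lemma 11.** *Games with observed actions have a polynomial-time slack oracle.*

*Proof.* Fix $c=(\lambda_i\rho_i)_i$. For a public history $h$, let $c_i(h)$ be $\lambda_i$ times the probability that $\rho_i$ takes player $i$'s actions along $h$. Write $u_i(\cdot\mid h)$ for expected utility in the subgame at $h$. Define
$$m_i(h)=\min_{\pi_{-i}}u_i(\rho_i,\pi_{-i}\mid h),\qquad v(h)=\max_\pi\sum_i\big[\lambda_iu_i(\pi\mid h)-c_i(h)\,u_i(\rho_i,\pi_{-i}\mid h)\big].$$
At the root, $v$ equals $\max_\pi S(c,\pi)$.

Both quantities are explicit at terminal histories, and are averages over the children at chance nodes. At a simultaneous move, write $h\cdot a$ for the child reached by the joint action $a$. Then
$$m_i(h)=\min_{a_{-i}}\sum_b\rho_i(b\mid h)\,m_i\big(h\cdot(b,a_{-i})\big),$$
$$v(h)=\max_a\Big[v(h\cdot a)-\sum_i\sum_{b\ne a_i}c_i\big(h\cdot(b,a_{-i})\big)\,m_i\big(h\cdot(b,a_{-i})\big)\Big].$$
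For a fixed $a$, the children appearing in either formula are distinct, so their subgames can be optimized separately. Backward induction gives the value and a maximizing pure profile. ∎

Together with Appendix C.2, this proves Theorem 4. ∎
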